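# Sharp Sampling Bounds for Sparse Recovery on the Rotation Group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to recover a band-limited function on $\mathrm{SO}(3)$ that is $s$-sparse among $N$ Wigner D-functions. Bangun, Behboodi and Mathar showed that $N^{1/6}s\log^3(s)\log N$ random samples suffice, and asked whether the dependence on $N$ can be improved. We prove that, up to logarithms, the correct number is
$$\Lambda_s=\min\{N^{1/6}s,\ N^{4/15}s^{4/5},\ N^{1/2}s^{1/2}\}.$$
This is polynomially smaller once $s$ exceeds $\sqrt N$ by a power of $N$. For $s\ge\sqrt N$ we also find the exact logarithmic factor: order $\Lambda_s\log N$ independent samples are sufficient and necessary for stable and robust recovery, and no change of measure lowers this order. Finally, we show that basis pursuit needs at least order $\Lambda_s\log(e+\sqrt N/s)$ samples for every sampling pattern, even when the measurements are exact.

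## 1 Introduction

Many measurement systems can only observe a field at individual points. If the field is sparse in a known basis, the sensing matrix consists of samples of that basis, and the designer controls only the number and the position of the points. Spherical near-field antenna measurement is an example. There the field is expanded in Wigner D-functions on the rotation group $\mathrm{SO}(3)$, and each additional sample costs measurement time.

Compressed sensing offers a general guarantee for such matrices. For an orthonormal system bounded by $K$, about $K^2s$ random samples recover all $s$-sparse expansions, up to logarithmic factors [3, Chapter 12]. For the first $N$ Wigner D-functions, Bangun, Behboodi and Mathar obtained $K^2\lesssim N^{1/6}$ by preconditioning. Their main recovery theorem [1, Theorem 3] (see also [2]) requires
$$m\gtrsim N^{1/6}\,s\,\log^3(s)\log N \tag{1}$$
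samples. They left two questions open. Can a change of measure improve the factor $N^{1/6}$? Can the dependence on $N$ be made polylogarithmic?

In this paper we show that both answers are negative, and that (1) can nevertheless be improved by a power of $N$. At any given rotation, only a few Wigner D-functions come close to the uniform bound. The number of samples is governed by the energy of the $s$ largest entries of a row, which can be much less than $K^2s$.

### 1.1 Related Works

Preconditioning for spherical harmonics was developed by Rauhut and Ward [4] and by Burq, Dyatlov, Ward and Zworski [5]. On $\mathrm{SO}(3)$, Valdez, Yuffa and Wakin treated restricted measurement domains [6] and sampling on a grid [7]. The latter work passes to a Fourier series on a torus, whose sparsity can exceed $s$ by a factor of order $N^{1/3}$. To our knowledge, the polynomial factor $N^{1/6}s$ has not been improved for general sparse Wigner expansions, and no matching lower bound was known.

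The logarithms for bounded systems were reduced by Bourgain [8], Haviv and Regev [9], and Brugiapaglia, Dirksen, Jung and Rauhut [10]. In our setting, [10] gives $N^{1/6}s\log^3N$. Burstein, Iosevich and Krause [11] recently obtained the optimal logarithms for flat unitary matrices by a descent argument. Our Lemma 4 adapts their argument, together with the level sets of [8, 9], to rows with entries of very different sizes. An estimate of the same type, with a worse dependence on the convexity constant, is due to Guédon, Mendelson, Pajor and Tomczak-Jaegermann [12].

Uniform bounds for Jacobi polynomials were given by Haagerup and Schlichtkrull [13], Krasikov [14], and Bai and Li [15]. Pointwise bounds in the ultraspherical case appear in [16]. Our Lemma 3 belongs to this family, and we prove the form we need by Sonin's classical method [17, §7.31]. Our lower bounds use three familiar tools: semiclassical quasimodes at turning points, a packing argument as in [18], and the coupon collector effect noted in [19].

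### 1.2 Summary of Contributions

For $1\le s\le N$, define
$$t_s=\min\Big\{N^{1/6},\ \frac{N^{4/15}}{s^{1/5}},\ \frac{N^{1/2}}{s^{1/2}}\Big\},\qquad \Lambda_s=s\,t_s,\qquad L_s=\log\Big(e+\frac{\sqrt N}{s}\Big).$$
Our results are as follows. The two lower bounds hold for all $s$ above a constant.

- In Section 3, we replace (1) by $m\gtrsim\Lambda_sL_s\log N$. The sampling measure, the decoder and the error bound are those of [1].
- In Section 4.2, we prove that every sampling pattern needs $m\gtrsim\Lambda_sL_s$. This holds for exact data, and for every stable decoder as well as for basis pursuit.
- In Section 4.3, we prove that independent sampling from any density needs $m\gtrsim\Lambda_s\log N$ for stable and robust recovery. For $s\ge\sqrt N$, this matches the upper bound up to a constant.

| Sparsity | Sufficient | Necessary, independent samples | Necessary, any pattern |
|---|---|---|---|
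| $s\le N^{1/2}$ | $N^{1/6}sL_s\log N$ | $N^{1/6}s\log N$ | $N^{1/6}sL_s$ |
| $N^{1/2}\le s\le N^{7/9}$ | $N^{4/15}s^{4/5}\log N$ | $N^{4/15}s^{4/5}\log N$ | $N^{4/15}s^{4/5}$ |
| $N^{7/9}\le s\le N$ | $\sqrt{Ns}\,\log N$ | $\sqrt{Ns}\,\log N$ | $\sqrt{Ns}$ |

### 1.3 Notation

We write $[m]=\{1,\dots,m\}$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide universal constants. The constants $C$ and $c$ are universal unless another dependence is stated. The restriction of a vector $\mathbf v$ to an index set $S$ is $\mathbf v_S$.

## 2 Definitions and Backgrounds

### 2.1 Wigner D-functions

We use Euler angles $(\theta,\phi,\chi)\in[0,\pi]\times[0,2\pi)^2$ and the measure $\mathrm d\nu=\sin\theta\,\mathrm d\theta\,\mathrm d\phi\,\mathrm d\chi$. The Wigner D-functions
$$\mathrm D_l^{k,n}(\theta,\phi,\chi)=\sqrt{l+\tfrac12}\ \mathrm d_l^{k,n}(\cos\theta)\,e_{k,n}(\phi,\chi),\qquad e_{k,n}=\frac{e^{-\mathrm i(k\phi+n\chi)}}{2\pi},$$
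indexed by integers $|k|,|n|\le l$, form an orthonormal basis of $L^2(\nu)$.

We need the following standard facts [17, 20]. The function $\mathrm d_l^{k,n}(x)$ is real and has modulus at most one. It equals $(1-x)^{|k-n|/2}(1+x)^{|k+n|/2}$ times a polynomial of exact degree $l-\max(|k|,|n|)$. For fixed $k$ and $n$, the functions $\varphi_l=\sqrt{l+1/2}\,\mathrm d_l^{k,n}$ are orthonormal in $L^2[-1,1]$ and satisfy
$$\mathcal H\varphi_l=l(l+1)\varphi_l,\qquad \mathcal Hu=-\big((1-x^2)u'\big)'+Uu,\qquad U(x)=\frac{k^2+n^2-2knx}{1-x^2}. \tag{2}$$
Direct expansion gives
$$(1-x^2)(kn-xU)=(k-nx)(n-kx),\qquad (1-x^2)U=k(k-nx)+n(n-kx). \tag{3}$$

### 2.2 Sparse Expansions and the $\ell_1$-minimization

A function has bandwidth $B\ge2$ if it is a combination of the $\mathrm D_l^{k,n}$ with $l<B$. Its coefficient vector $\mathbf g$ has $N=B(4B^2-1)/3\asymp B^3$ entries. Let $\sigma_s(\mathbf g)_1$ be the $\ell_1$-distance from $\mathbf g$ to the set of $s$-sparse vectors.

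A sampling pattern $(\theta_p,\phi_p,\chi_p)$, $p\in[m]$, determines the sensing matrix $\mathbf A\in\mathbb C^{m\times N}$ with entries $\mathrm D_l^{k,n}(\theta_p,\phi_p,\chi_p)$. Given $\mathbf y=\mathbf{Ag}+\boldsymbol\eta$ and a diagonal preconditioner $\mathbf P$, we solve
$$\mathbf g^\#\in\arg\min\|\mathbf z\|_1\quad\text{subject to}\quad\|\mathbf{PAz}-\mathbf{Py}\|_2\le\sqrt m\,\epsilon. \tag{QCBP}$$
Basis pursuit is the same program with the constraint $\mathbf{Az}=\mathbf y$.

## 3 Sparse Recovery Guarantees for Random Matrices

Which feature of a random row decides how many rows are needed? We approach this question through the restricted isometry property (RIP).

**Definition 1.** The restricted isometry constant $\delta_s(\boldsymbol\Psi)$ is the supremum of $\big|\|\boldsymbol\Psi\mathbf x\|_2^2-1\big|$ over all $s$-sparse unit vectors $\mathbf x$.

**Theorem 1** (Recovery from the RIP [3, Theorem 6.12]). *Suppose that $\delta_{2s}(\boldsymbol\Psi)\le1/2$ and $\|\boldsymbol\Psi\mathbf x-\mathbf y\|_2\le\epsilon$. Then every minimizer $\mathbf x^\#$ of $\|\mathbf z\|_1$ subject to $\|\boldsymbol\Psi\mathbf z-\mathbf y\|_2\le\epsilon$ satisfies $\|\mathbf x-\mathbf x^\#\|_2\lesssim\sigma_s(\mathbf x)_1/\sqrt s+\epsilon$.*

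After preconditioning by $(\sin\theta)^{1/2}$, the squared moduli of the entries of a row are proportional to
$$w_l^{k,n}(\theta)=(l+\tfrac12)\,\sin\theta\ \mathrm d_l^{k,n}(\cos\theta)^2 .$$
The bound (1) uses only the largest of these numbers. We control all of them.

**Proposition 1.** *The following hold for every $\theta\in[0,\pi]$.*

*(a) For fixed $k,n$ and $t>0$, at most $CB/t^2$ degrees $l<B$ satisfy $w_l^{k,n}(\theta)>t$.*

*(b) The $j$-th largest of the $N$ numbers $w_l^{k,n}(\theta)$ is at most $Ct_j$.*

The proposition is proved in Appendix A.1. It leads to our main theorem.

**Theorem 2.** *Draw $m$ points independently and uniformly from $[0,\pi]\times[0,2\pi)^2$, and let $P_{pp}=(\sin\theta_p)^{1/2}$. Suppose that $1\le s\le N$ and*
$$m\ \ge\ C\,\min\{N^{1/6}s,\ N^{4/15}s^{4/5},\ N^{1/2}s^{1/2}\}\ \log\Big(e+\frac{\sqrt N}{s}\Big)\log N. \tag{4}$$
*Then, with probability at least $1-e^{-cm/\Lambda_s}$, the following holds simultaneously for all $\mathbf g\in\mathbb C^N$, all $\epsilon\ge0$ and all $\boldsymbol\eta$ with $\|\mathbf P\boldsymbol\eta\|_2\le\sqrt m\,\epsilon$. Every solution of (QCBP) satisfies*
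$$\|\mathbf g-\mathbf g^\#\|_2\lesssim\frac{\sigma_s(\mathbf g)_1}{\sqrt s}+\epsilon. \tag{5}$$
*In particular, (5) holds when $\|\boldsymbol\eta\|_\infty\le\epsilon$, and $s$-sparse vectors are recovered exactly from noiseless data.*

*Proof.* See Appendix A. ∎

**Remark 1.** For $s\ge\sqrt N$, condition (4) contains a single logarithm. At $s=N^{5/6}$, it asks for order $N^{11/12}\log N$ samples, while any bound containing $N^{1/6}s$ asks for at least order $N$. Recovery from fewer than $N$ samples is now guaranteed up to $s\asymp N/\log^2N$. Up to constants, (4) is no more demanding than (1) whenever $\log^3s\ge\log N$. For still smaller $s$, the logarithmic factor in (1) is the better one.

**Remark 2.** The proof gives $\delta_{s}\big(\sqrt{4\pi^3/m}\,\mathbf{PA}\big)\le\delta$ for any fixed $\delta\in(0,1)$, with $C$ and $c$ depending on $\delta$. The same count therefore serves other decoders whose guarantees rest on the RIP.

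## 4 Lower Bounds for Deterministic and Random Sampling Patterns

We now construct compressible functions that are concentrated in a thin band of elevations. In this section $s$, and hence $B$, is larger than a suitable constant. Put
$$t=t_s,\qquad\rho=\frac tB,\qquad\Delta=\frac B{t^2},\qquad K=\Big\lfloor\frac B{12}\Big\rfloor,\qquad W=\min\Big\{\frac K2,\frac{B^2}{t^3}\Big\}.$$
Here $\rho$ will be the width of a band, and $\Delta$ the number of degrees needed to concentrate on it. The definition of $t_s$ gives
$$B^{-1}\le\rho\lesssim B^{-1/2},\qquad\Delta\gtrsim1,\qquad W\gtrsim\sqrt B,\qquad\sqrt s\lesssim s/\Delta\lesssim BW. \tag{6}$$
For the last pair of inequalities, note that $s/\Delta\asymp\min\{s,s^{3/5}N^{1/5},N^{2/3}\}$, that $st^2\le N$, and that $st^5\le N^{4/3}$.

### 4.1 Compressible Functions Localized in Elevation

For $|z|\le1/3$, let
$$\Gamma_z=\{(k,n)\in(2\mathbb Z)^2:\ K/2\le k\le K,\ |n-kz|\le W\}.$$
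Then $|\Gamma_z|\asymp BW$, and $|n|\le K$ on $\Gamma_z$. For $x\in(-1,1)$, write
$$\langle x\rangle_z=1+\frac{|x-z|}\rho,\qquad [u](x)=\frac{|u(x)|}{1-x^2}+\rho|u'(x)|+\rho^2|u''(x)|.$$
The product rule gives $[uv]\le2[u][v]$.

**Definition 2.** A *bump at $z$ of height $H$* is a real polynomial $u$ of degree less than $B$, divisible by $(1-x^2)^K$, with $[u](x)\le H\langle x\rangle_z^{-3}$ on $(-1,1)$.

**Lemma 1.** *For $|z|\le1/3$, there is a real polynomial $b_z$ of degree less than $B/2$, divisible by $(1-x^2)^K$, with $b_z(z)=1$ and $[b_z](x)\lesssim\langle x\rangle_z^{-6}$.*

*Proof.* Let $\ell$ be the tangent line to $1/(1-x^2)$ at $z$. Since $|z|\le1/3$, we have $0\le\ell\le2$ on $[-1,1]$. Put $\psi=(1-x^2)\ell$. The quotient $(1-\psi)/(x-z)^2$ is affine and is at least $9/16$ at $x=\pm1$. On $[-1,1]$ we therefore have
$$0\le\psi\le1-\tfrac12(x-z)^2,\qquad|\psi'|\lesssim|x-z|,\qquad|\psi''|\lesssim1 .$$
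Hence the $j$-th derivative of $\psi^K$ is $O(K^{j/2})$ for $j\le2$, and $[\psi^K]\lesssim1$ by (6).

Let $J$ be the largest odd integer not exceeding $1/(24\rho)$, and let $T_J$ be the Chebyshev polynomial. With $(x-z)/2=\sin\alpha\in[-\frac23,\frac23]$, put
$$\zeta(x)=\frac{T_J((x-z)/2)}{J(x-z)/2}=\pm\frac{\sin J\alpha}{J\sin\alpha}.$$
This is a polynomial of degree $J-1$ with $|\zeta(z)|=1$. The second expression shows that $|\zeta^{(j)}(x)|\lesssim\rho^{-j}\langle x\rangle_z^{-1}$ for $j\le2$. Take $b_z=\psi^K\zeta^6$, whose degree is at most $3K+6(J-1)<B/2$. ∎

Let $u$ be a bump at $z$, and let $(k,n)\in\Gamma_z$. The numbers $|k\pm n|/2$ are integers not exceeding $K$. By Section 2.1, there is an exact expansion $u=\sum_{l<B}\hat u_l\varphi_l$. Thus
$$u(\cos\theta)\,e_{k,n}(\phi,\chi)=\sum_{l<B}\hat u_l\,\mathrm D_l^{k,n}(\theta,\phi,\chi)$$
has bandwidth $B$. Put $\mu_l=\rho^2\big(l(l+1)-U(z)\big)$. Given $M\ge1$, we call $\{l:|\mu_l|\le M\}$ the *window* of $(k,n)$ at $z$.

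**Lemma 2.** *Let $u$ be a bump at $z$ of height $H$, and let $(k,n)\in\Gamma_z$.*

*(a) The window contains $O(M\Delta)$ degrees.*

*(b) We have $\|\hat u\|_1\lesssim Ht^{-1/2}$. The degrees outside the window contribute $O(H(Mt)^{-1/2})$ to this norm.*

*(c) If $u(z)=1$, then $\|\hat u\|_1\gtrsim H^{-1}t^{-1/2}$.*

*Proof.* Since $l\ge k\gtrsim B$, consecutive $\mu_l$ differ by at least $cB\rho^2=c/\Delta$. This gives (a).

By (3),
$$(1-x^2)\big(U(x)-U(z)\big)=U(z)(x-z)^2-\frac{2(k-nz)(n-kz)}{1-z^2}(x-z).$$
The modulus of this expression is $O\big((B^2\rho^2+BW\rho)\langle x\rangle_z^2\big)$. As $B^2\rho^4\lesssim1$ and $BW\rho^3\le1$, it is $O(\rho^{-2}\langle x\rangle_z^2)$. Consequently $\rho^2|(\mathcal H-U(z))u|\lesssim H\langle x\rangle_z^{-1}$. Parseval's identity and (2) now give
$$\sum_l(1+\mu_l^2)\,\hat u_l^2\lesssim H^2\rho. \tag{7}$$
The spacing of the $\mu_l$ gives $\sum_l(1+\mu_l^2)^{-1}\lesssim\Delta$, and the same sum outside the window is $O(\Delta/M)$. Since $\rho\Delta=1/t$, the Cauchy–Schwarz inequality proves (b).

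For (c), sum Proposition 1(a) over dyadic levels at $\cos\theta=z$. For any $\beta>0$, the numbers $\varphi_l(z)^2$ exceeding $\beta t$ then have sum $O(B/(\beta t))$. Splitting $1=\sum_l\hat u_l\varphi_l(z)$ at this level and using (7), we obtain
$$1\le\sqrt{\beta t}\,\|\hat u\|_1+CH\beta^{-1/2}.$$
Take $\beta=4C^2H^2$. ∎

Both lower bounds use the following arrangement. Fix a large $M$, and assume that $s$ is sufficiently large in terms of $M$. Choose points $z_1,\dots,z_R\in[-\frac13,\frac13]$ with spacing $M\rho$, where $R\asymp1/(M\rho)$. Write $b_r=b_{z_r}$ and $\Gamma_r=\Gamma_{z_r}$. Let $h=\lfloor c_1s/(M\Delta)\rfloor$ with a small universal constant $c_1$. By Lemma 2(a), any $2h$ windows contain at most $s$ degrees in total. By (6),
$$1\le h\le\min_r|\Gamma_r|,\qquad Rh\asymp\Lambda_s/M^2. \tag{8}$$
The implied constants below do not depend on $M$.

### 4.2 Arbitrary Sampling Patterns

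With exact data, a function that is merely small at the sampling points is no obstruction to recovery. We need one that vanishes there. The key observation is that a function vanishing on the pattern still vanishes there after multiplication by $b_r(\cos\theta)$. This lets us localize vectors in the kernel of $\mathbf A$, however tightly the points cluster.

**Theorem 3.** *For each $\kappa\in(0,1)$ there are $c_\kappa,s_\kappa>0$ with the following property. If $s_\kappa\le s\le N$ and $m\le c_\kappa\Lambda_sL_s$, then for every pattern of $m$ points there are $\mathbf v\in\ker\mathbf A$ and a set $S$ with $|S|\le s$ such that*
$$\|\mathbf v_{S^c}\|_1<\kappa\,\|\mathbf v_S\|_1. \tag{9}$$
*Hence basis pursuit fails on some $s$-sparse vector with exact data. Moreover, no decoder $\mathcal D$ satisfies $\|\mathbf g-\mathcal D(\mathbf{Ag})\|_2\le\kappa^{-1}\sigma_s(\mathbf g)_1/\sqrt s$ for all $\mathbf g$.*

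*Proof.* For an array $\mathbf c=(c_{r,\gamma})$ with $r\in[R]$ and $\gamma\in\Gamma_r$, define
$$F_{\mathbf c}=\sum_{r,\gamma}c_{r,\gamma}\,b_r(\cos\theta)\,e_\gamma(\phi,\chi).$$
The arrays for which $F_{\mathbf c}$ vanishes on the pattern form a subspace $\mathcal K$ of codimension at most $m$.

*Step 1: a nearly sparse array in $\mathcal K$.* Let $E=\lfloor\min_r|\Gamma_r|/h\rfloor\ge1$. For $s\le\sqrt N$ we have $|\Gamma_r|\asymp\sqrt N$ and $h\lesssim s$. Thus $\log(4E)\gtrsim L_s$ for every $s$.

Choose $h$ disjoint cells of size $E$ in each $\Gamma_r$. Consider the $(4E)^{Rh}$ arrays that have exactly one entry from $\{\pm1,\pm\mathrm i\}$ in each cell and are zero elsewhere. At most $2^{Rh}(4E)^{Rh/4}\le(4E)^{3Rh/4}$ of them differ from a given one in $Rh/4$ cells or fewer. A greedy selection therefore gives at least $(4E)^{Rh/4}$ arrays with mutual $\ell_1$-distances at least $Rh/4$.

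Map these arrays into the quotient by $\mathcal K$, equipped with the quotient $\ell_1$-norm. Their images lie in a ball of radius $Rh$ in real dimension at most $2m$. By comparison of volumes, this ball contains at most $(1+8M)^{2m}$ points with mutual distances at least $Rh/(4M)$. By (8), this number is less than $(4E)^{Rh/4}$ if $c_\kappa$ is small in terms of $M$. So two of the images are closer than $Rh/(4M)$.

Let $\mathbf c'$ be the difference of these two arrays. It is nonzero and has at most $2h$ nonzero entries for each $r$. There is an array $\mathbf c''$ with
$$\mathbf c=\mathbf c'+\mathbf c''\in\mathcal K,\qquad\|\mathbf c''\|_1\le\|\mathbf c'\|_1/M.$$

*Step 2: localization.* We have $\langle x\rangle_{z_r}\langle x\rangle_{z_{r'}}\ge1+M|r-r'|$. By Lemma 1, $b_rb_{r'}$ is therefore a bump at $z_{r'}$ of height $O((1+M|r-r'|)^{-3})$. Thus $b_r(\cos\theta)F_{\mathbf c}$ has bandwidth $B$ and vanishes on the pattern. Let $\mathbf v^r\in\ker\mathbf A$ be its coefficient vector.

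Let $S_r$ consist of the indices $(l,\gamma)$ such that $c'_{r,\gamma}\ne0$ and $l$ lies in the window of $\gamma$ at $z_r$. Then $|S_r|\le s$. Let $\mathbf a^r$ be the restriction to $S_r$ of the coefficient vector of $b_r(\cos\theta)^2\sum_\gamma c'_{r,\gamma}e_\gamma$. Different $\gamma$ occupy different coordinates. For large $M$, parts (b) and (c) of Lemma 2 give
$$\sum_r\|\mathbf a^r\|_1\gtrsim t^{-1/2}\|\mathbf c'\|_1 .$$
The difference $\mathbf v^r-\mathbf a^r$ has three parts: the coefficients outside the windows, the terms containing $c''_{r,\gamma}$, and the terms with $r'\ne r$. Applying Lemma 2(b) to each part gives
$$\sum_r\|\mathbf v^r-\mathbf a^r\|_1\lesssim t^{-1/2}\big(M^{-1/2}\|\mathbf c'\|_1+\|\mathbf c''\|_1+M^{-3}\|\mathbf c\|_1\big)\lesssim(Mt)^{-1/2}\|\mathbf c'\|_1 .$$
If $M$ is large in terms of $\kappa$, some $r$ therefore satisfies $\|\mathbf v^r-\mathbf a^r\|_1<\frac\kappa2\|\mathbf a^r\|_1$. This gives (9) with $\mathbf v=\mathbf v^r$ and $S=S_r$.

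*Step 3: consequences.* The vectors $\mathbf v_S$ and $-\mathbf v_{S^c}$ have the same samples, and the second has smaller $\ell_1$-norm. So basis pursuit does not return $\mathbf v_S$. A decoder as in the statement must have $\mathcal D(\mathbf 0)=\mathbf 0$. Applying it to $\mathbf v$ gives $\|\mathbf v\|_2<\|\mathbf v_S\|_1/\sqrt s\le\|\mathbf v\|_2$, a contradiction. ∎

### 4.3 Random Sampling Patterns under a Change of Measure

Let $\varrho$ be any probability density with respect to $\nu$. Draw the points independently from $\varrho\,\mathrm d\nu$, and use the corresponding preconditioner $P_{pp}=\varrho(\theta_p,\phi_p,\chi_p)^{-1/2}$. Up to a constant factor in $\mathbf P$, Theorem 2 concerns the choice $\varrho=1/(4\pi^3\sin\theta)$.

**Theorem 4.** *For each $\kappa\in(0,1)$ there are $c_\kappa,s_\kappa>0$, independent of $\varrho$, with the following property. If $s_\kappa\le s\le N$ and $m\le c_\kappa\Lambda_s\log N$, then with probability at least $3/4$ there is a vector $\mathbf v$ such that*
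$$\frac{\sigma_s(\mathbf v)_1}{\sqrt s}+\frac{\|\mathbf{PAv}\|_2}{\sqrt m}<\kappa\,\|\mathbf v\|_2. \tag{10}$$
*On this event, the guarantee (5) with constant $1/\kappa$ is false.*

*Proof.* The last assertion follows from (10). Take $\mathbf g=\mathbf v$, $\boldsymbol\eta=\mathbf 0$ and $\epsilon=\|\mathbf{PAv}\|_2/\sqrt m$. Then zero is feasible in (QCBP), so $\mathbf g^\#=\mathbf 0$.

*Step 1: localization in all three angles.* Apply Minkowski's second theorem to the lattice $(2\mathbb Z)^2$ and the parallelogram $\{|k|\le K/8,\ |n-kz_r|\le W/2\}$. The successive minima satisfy $\lambda_1\lambda_2\lesssim1/(BW)$. Let $\gamma_1,\gamma_2$ be independent lattice vectors attaining them, and let $\gamma_0$ be a lattice point nearest to $\frac34K(1,z_r)$. Then $\gamma_0+i_1\gamma_1+i_2\gamma_2\in\Gamma_r$ for all integers $0\le i_j\le1/(2\lambda_j)$. There are at least $cBW$ such points. Shortening the two ranges, we obtain
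$$\Pi_r=\{\gamma_0+i_1\gamma_1+i_2\gamma_2:\ 0\le i_j<h_j\}\subset\Gamma_r,\qquad h\lesssim h_1h_2\le h.$$

Write $\omega=(\phi,\chi)$. For a shift $\omega_r$ to be chosen, let
$$F_r=b_r(\cos\theta)\sum_{\gamma\in\Pi_r}e_\gamma(\omega-\omega_r),$$
and let $\mathbf v^r$ be its coefficient vector. Lemma 1 gives $\|\mathbf v^r\|_2^2\asymp\rho h$. Lemma 2 then gives
$$\sigma_s(\mathbf v^r)_1\lesssim h(Mt)^{-1/2}\lesssim M^{-1}\sqrt s\,\|\mathbf v^r\|_2. \tag{11}$$
Let $\mathcal C_r$ be the set of points such that
$$|\cos\theta-z_r|<\frac{M\rho}2\qquad\text{and}\qquad\operatorname{dist}\big(\gamma_j\cdot(\omega-\omega_r),\,2\pi\mathbb Z\big)\le\frac M{h_j}\quad(j=1,2).$$
These sets are disjoint for different $r$. The map $\omega\mapsto(\gamma_1\cdot\omega,\gamma_2\cdot\omega)$ preserves the uniform measure on the torus. In these variables, the modulus of the sum over $\Pi_r$ is proportional to that of a product of two Dirichlet kernels. Their decay and Lemma 1 give
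$$\int_{\mathcal C_r^c}|F_r|^2\,\mathrm d\nu\lesssim M^{-1}\|\mathbf v^r\|_2^2. \tag{12}$$

At least $R/2$ of the bands $|\cos\theta-z_r|<M\rho/2$ have sampling probability at most $2/R$. Keep only these $r$. By averaging over $\omega_r$, we can choose each shift so that the sampling probability of $\mathcal C_r$ is
$$p_r\lesssim\frac{M^2}{Rh}\lesssim\frac{M^4}{\Lambda_s}.$$
In particular, $p_r\le1/2$ when $s_\kappa$ is large.

*Step 2: some of these sets receive no sample.* Let $I_r$ indicate that no sample falls in $\mathcal C_r$, and put $Z=\sum_rI_r$. We have $R\gtrsim N^{1/6}/M$. For small $c_\kappa$ and large $s_\kappa$, it follows that
$$\mathbb EZ\ge\frac R2\exp\Big(-\frac{CM^4m}{\Lambda_s}\Big)\ge\frac R2N^{-1/12}\ge100 .$$
The indicators are pairwise negatively correlated, because $1-p_r-p_{r'}\le(1-p_r)(1-p_{r'})$. Hence $\operatorname{Var}Z\le\mathbb EZ$, and $Z\ge\mathbb EZ/2$ with probability at least $0.96$.

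Put $Y_r=\|\mathbf{PAv}^r\|_2^2/(m\|\mathbf v^r\|_2^2)$. Given $I_r=1$, each point has density $\varrho/(1-p_r)$ on $\mathcal C_r^c$. So (12) gives $\mathbb E[Y_r\mid I_r=1]\le C/M$. By Markov's inequality, $\sum_rI_rY_r\le10C\,\mathbb EZ/M$ with probability at least $0.9$.

When both events occur, some $r$ has $Y_r\le20C/M$. Together with (11), this proves (10) for $M$ large in terms of $\kappa$. ∎

Since $L_s\asymp1$ for $s\ge\sqrt N$, Theorems 2 and 4 combine as follows.

**Corollary 1.** *Let $N$ be large and $\sqrt N\le s\le N$, and fix a sufficiently large constant in (5). The least number of independent uniform samples for which the guarantee of Theorem 2 holds with probability at least $1/2$ has order*
$$\min\{N^{4/15}s^{4/5},\ N^{1/2}s^{1/2}\}\,\log N.$$
*No other sampling density, with its corresponding preconditioner, achieves a smaller order.*

## 5 Conclusion and Future Works

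The sample complexity of sparse Wigner expansions has three polynomial regimes, with transitions at $s=N^{1/2}$ and $s=N^{7/9}$. The factor $N^{1/6}$ of [1] is unavoidable in the first regime, for every sampling pattern. In the other two it can be replaced by a smaller factor, and uniform Euler angles are optimal among all sampling densities up to a constant.

Two logarithmic questions remain. For $s<\sqrt N$, our bounds for independent samples differ by the factor $L_s$. For optimally designed patterns, Theorems 2 and 3 differ by one factor $\log N$ throughout, and we do not know how much of it a deterministic design can save.

## Appendix A: Proof of Theorem 2

### A.1 The Entries of a Row

Let $l\ge1$, $\lambda=l(l+1)$ and $d=\mathrm d_l^{k,n}$. Define the quadratic
$$Q(x)=(1-x^2)(\lambda-U(x))=\lambda(1-x^2)-k^2-n^2+2knx .$$

**Lemma 3** (Pointwise bound for Wigner d-functions). *For $x\in(-1,1)$ we have $d(x)^2\,\Omega(x)\lesssim1$, where*
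$$\Omega(x)=\max\Big\{|Q(x)|^{1/2},\ \big((1-x^2)|Q'(x)|\big)^{1/3},\ \big(\lambda(1-x^2)^2\big)^{1/4}\Big\}.$$

*Proof.* Set $x=\tanh\tau$, and let a dot denote differentiation in $\tau$. Equation (2) becomes $\ddot d+Qd=0$.

Put $\alpha=1-k^2/\lambda$ and $\beta=1-n^2/\lambda$, both of which are at least $1/(l+1)$. Then
$$Q=\lambda\big(h^2-(x-x_*)^2\big),\qquad x_*=kn/\lambda,\qquad h=\sqrt{\alpha\beta}.$$
Since $Q(\pm1)\le0$, the roots $x_\pm=x_*\pm h$ lie in $[-1,1]$. The first three steps prove
$$|Q|^{1/2}d^2\lesssim1. \tag{13}$$
By the symmetry $(x,n)\mapsto(-x,-n)$, it suffices to do so for $x\ge x_*$. Where $Q>0$, let $G=Q^{1/2}d^2+Q^{-1/2}\dot d^2$.

*Step 1: the vertex.* Let $Q_*=\lambda h^2$. On the interval $\mathcal J=\{|x-x_*|\le h/2\}$ we have $Q\asymp Q_*$ and $1-x^2\asymp1-x_*^2\le\alpha+\beta$. The length $T$ of $\mathcal J$ in the variable $\tau$ thus satisfies
$$T\asymp\frac h{1-x_*^2},\qquad T\sqrt{Q_*}\gtrsim\frac{\sqrt\lambda\,\alpha\beta}{\alpha+\beta}\gtrsim1 .$$
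The differential equation gives $|\dot G|\le\frac12|\dot Q/Q|\,G$, so $G\asymp G(x_*)$ on $\mathcal J$.

On an interval of length at least $a$, one has the standard inequality $\int\dot d^2\lesssim a^{-2}\int d^2+a^2\int\ddot d^2$. With $a\asymp Q_*^{-1/2}$, it gives $\int_{\mathcal J}\dot d^2\,\mathrm d\tau\lesssim Q_*\int_{\mathcal J}d^2\,\mathrm d\tau$. Therefore
$$G(x_*)\lesssim\frac{\sqrt{Q_*}}T\int_{\mathcal J}d^2\,\mathrm d\tau\lesssim\sqrt\lambda\int_{-1}^1d^2\,\mathrm dx\lesssim1 .$$

*Step 2: the oscillatory region.* We have $\dot Q/Q=\sum_\pm(1-x^2)/(x-x_\pm)$. Each summand has $x$-derivative $-1-(1-x_\pm^2)/(x-x_\pm)^2<0$. Hence $-\dot Q/Q$ increases on $[x_*,x_+)$, and $b=-\dot Q/(2Q^{3/2})$ increases there from $0$ to $\infty$. Let $\tau_1$ be the point where $b=1$.

Differentiation gives $\dot G=b\,(d\dot d)^{\cdot}$. So $\tilde G=G-b\,d\dot d$ has derivative $-\dot b\,d\dot d$. Since $|d\dot d|\le G/2$, between the vertex and $\tau_1$ we have $\tilde G\ge G/2$ and $|\dot{\tilde G}|\le\dot b\,\tilde G$. Gronwall's inequality yields $G\le2e\,G(x_*)\lesssim1$ on this interval.

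*Step 3: beyond $\tau_1$.* The energy $\mathcal E=\dot d^2+Qd^2$ has derivative $\dot Qd^2\le0$. It tends to zero as $x\to1$, because $\dot d\to0$ and either $Q(1)=0$ or $d(1)=0$. Writing $Q_1$ for the value of $Q$ at $\tau_1$, we conclude that $0\le\mathcal E\lesssim\sqrt{Q_1}$ for $\tau\ge\tau_1$.

Put $u=\sqrt{Q_1}(\tau-\tau_1)$. As long as $Q>0$, we have $|\dot d|\lesssim Q_1^{1/4}$, and so $|d|\lesssim Q_1^{-1/4}(1+u)$. Also $-\dot Q/Q\ge2\sqrt{Q_1}$, and so $Q\le Q_1e^{-2u}$. This proves (13) for $x<x_+$. It also gives
$$\int_{\tau_1}^\infty\max(Q,0)\,d^2\,\mathrm d\tau\lesssim1 .$$
Since $(d\dot d)^{\cdot}=\dot d^2-Qd^2$, it follows that $-d\dot d\le C$ for all $\tau\ge\tau_1$.

For $x\ge x_+$, the function $d\dot d$ is nondecreasing and tends to zero, so it is nonpositive. There $\mathcal E\ge0$ gives $|Q|^{1/2}d^2\le|d\dot d|\le C$. This completes the proof of (13).

*Step 4: the remaining two terms.* Fix $x_0=\tanh\tau_0$, and write $\Omega=\Omega(x_0)$. If $\Omega\le1$, the claim follows from $|d|\le1$. Otherwise let $I=[\tau_0,\tau_0+1/(4\Omega)]$.

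On $I$, the variable $v=\Omega(x-x_0)/(1-x_0^2)$ lies in $[0,1]$ and satisfies $\dot v\asymp\Omega$. By the definition of $\Omega$, the function $Q/\Omega^2$ is a quadratic in $v$ whose largest coefficient has modulus one. Hence $|Q|\le3\Omega^2$ on $I$. Moreover, the first and last thirds of $I$ each contain a point where $|Q|\gtrsim\Omega^2$.

By (13), $|d|\lesssim\Omega^{-1/2}$ at these two points. The affine function of $\tau$ that interpolates $d$ there obeys the same bound on $I$. It differs from $d$ by at most
$$\tfrac12|I|^2\max_I|\ddot d|\le\tfrac3{32}\max_I|d|.$$
Therefore $\max_I|d|\lesssim\Omega^{-1/2}$. ∎

*Proof of Proposition 1.* Write $x=\cos\theta$ and $\varsigma=\sin\theta$. We may assume that $\varsigma>0$. Along with (a), we show that the number of triples with $w_l^{k,n}>t$ is $O(\min\{B^3/t^2,B^4/t^5\})$, and that it is zero unless $t\lesssim\sqrt B$. Solving these bounds for $t$ gives (b). All three claims are trivial for bounded $t$, so let $t$ exceed a large constant.

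Suppose that $w_l^{k,n}>t$. Then $l\ge1$. Lemma 3 and $|d|\le1$ give $\max\{1,\Omega(x)\}\lesssim l\varsigma/t$. Written out, this says
$$t\lesssim l\varsigma,\qquad t\lesssim\sqrt l,\qquad|\lambda-U|\lesssim\frac{l^2}{t^2},\qquad|kn-\lambda x|\lesssim\frac{l^3\varsigma}{t^3}. \tag{14}$$
In particular, $t\lesssim\sqrt B$ and $|\sqrt\lambda-\sqrt U|\lesssim B/t^2$. The numbers $\sqrt{l(l+1)}$ are at least one apart. So each pair $(k,n)$ admits $O(1+B/t^2)=O(B/t^2)$ degrees. This proves (a) and the bound $B^3/t^2$.

Next we count the possible pairs. Put $a=k-nx$ and $a'=n-kx$. By (3) and (14),
$$|aa'|=\varsigma^2|kn-xU|\lesssim\varsigma^2\Big(\frac{l^3\varsigma}{t^3}+\frac{l^2}{t^2}\Big)\lesssim\frac{l^3\varsigma^3}{t^3}.$$
Since $t$ is large, $U\ge\lambda/2$. The second identity in (3) then gives $\max(|a|,|a'|)\gtrsim l\varsigma^2$. Consequently
$$\min(|k-nx|,\ |n-kx|)\lesssim B^2/t^3 .$$
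Only $O(B(1+B^2/t^3))=O(B^3/t^3)$ pairs with $|k|,|n|<B$ satisfy this inequality. Multiplying by the bound in (a) gives $O(B^4/t^5)$ triples. ∎

### A.2 The Restricted Isometry Property

Fix $s$, $q\ge2$ and $\Lambda>0$. Call $X\in\mathbb C^N$ *admissible* if $X=X'+X''$ with
$$\|X'\|_2^2\le\Lambda,\qquad s^{1-2/q}\|X''\|_q^2\le\Lambda .$$
The following lemma uses the idea of [11] that a single potential can pay for the corrections at all scales.

**Lemma 4.** *Let $X_1,\dots,X_m$ be fixed admissible vectors, and let $\xi_1,\dots,\xi_m$ be independent uniform signs. Let $0<\alpha\le1/4$ and $y>0$. With probability at least $1-4e^{-y}$, every $s$-sparse unit vector $\mathbf x$ satisfies*
$$\Big|\sum_p\xi_p|\langle X_p,\mathbf x\rangle|^2\Big|\le6\alpha\sum_p|\langle X_p,\mathbf x\rangle|^2+C\Lambda\Big(\frac{q\log(6m)}{\alpha^3}+\frac y\alpha\Big).$$

*Proof.* It suffices to prove the bound for $f_p=\operatorname{Re}\langle X_p,\mathbf x\rangle$ with failure probability $2e^{-y}$. The imaginary parts are covered by replacing $X_p$ with $\mathrm iX_p$.

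Identify $\mathbb C^N$ with $\mathbb R^{2N}$, which does not increase $\ell_q$-norms. Put $Y_p=(X_p',X_p'')$ and $\tilde{\mathbf x}=(\mathbf x,\mathbf x)$, so that $f_p=\langle Y_p,\tilde{\mathbf x}\rangle$. For $u=(u',u'')$, define
$$\Phi(u)=\tfrac12\|u'\|_2^2+\tfrac12s^{1-2/q}\|u''\|_q^2 .$$
Then $\Phi(Y_p)\le\Lambda$. Since $\mathbf x$ has at most $2s$ nonzero real coordinates, Hölder's inequality gives $|\langle u,\tilde{\mathbf x}\rangle|\le\sqrt{6\Phi(u)}$. Thus $|f_p|\le a_0:=\sqrt{6\Lambda}$, and the potential $\Phi(u)-\langle u,\tilde{\mathbf x}\rangle$ is always at least $-3/2$.

Away from the origin, the second derivative of $\frac12\|\cdot\|_q^2$ in a direction $v$ is at most $(q-1)\|v\|_q^2$. Integrating gives
$$\Phi(u+v)\le\Phi(u)+\langle\nabla\Phi(u),v\rangle+q\,\Phi(v). \tag{15}$$

*Step 1: descent.* Start at $u=0$, and run stages $j=1,2,\dots$ with $a_j=2^{-j}a_0$. During stage $j$, as long as some $p$ satisfies
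$$|f_p-\langle Y_p,\nabla\Phi(u)\rangle|>\alpha a_j,$$
add $\pm\frac{\alpha a_j}{2q\Lambda}Y_p$ to $u$, with the sign of this difference. By (15), each step lowers the potential by at least $\alpha^2a_j^2/(4q\Lambda)$. If stage $j$ has $M_j$ steps, then
$$\sum_jM_ja_j^2\le6q\Lambda/\alpha^2. \tag{16}$$
At the end of stage $j$, the numbers $f_p^j=\langle Y_p,\nabla\Phi(u)\rangle$ satisfy $|f_p^j-f_p|\le\alpha a_j$ for every $p$.

*Step 2: level sets.* Let $I_j$ be the set of $p$ for which $j$ is the first stage with $|f_p^j|\ge a_j$. These sets partition $\{p:f_p\ne0\}$. For $p\in I_j$ we have $(1-\alpha)a_j\le|f_p|\le2(1+\alpha)a_j$. Define $h_p^j=(f_p^j)^2$ for $p\in I_j$, and $h_p^j=0$ otherwise. Then
$$0\le h_p^j\le9a_j^2,\qquad\Big|f_p^2-\sum_jh_p^j\Big|\le4\alpha f_p^2. \tag{17}$$

*Step 3: counting.* Record the index and sign of every step, and add a marker at the end of each stage. The record of the first $j$ stages is a word of length $n_j=j+\sum_{i\le j}M_i$ over at most $3m$ letters. This word determines $j$ and the vector $h^j$.

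For any word that arises from some $\mathbf x$, Hoeffding's inequality and (17) give
$$\Big|\sum_p\xi_ph_p^j\Big|\le\alpha\sum_ph_p^j+\frac{5a_j^2}\alpha\big(y+n_j\log(6m)\big),$$
except with probability $2e^{-y}(6m)^{-n_j}$. Summed over all words, these probabilities total at most $2e^{-y}$.

Outside this event, sum over $j$ and use (17). We have $\sum_{j,p}h_p^j\le2\sum_pf_p^2$ and $\sum_ja_j^2\lesssim\Lambda$. By (16), also $\sum_ja_j^2n_j\lesssim q\Lambda/\alpha^2$. The claim follows. ∎

*Proof of Theorem 2.* Let $X_p$ be the complex conjugate of the $p$-th row of $\sqrt{4\pi^3}\,\mathbf{PA}$. Orthonormality gives $\mathbb E|\langle X_p,\mathbf x\rangle|^2=\|\mathbf x\|_2^2$. The squared moduli of the entries of $X_p$ are $\pi w_l^{k,n}(\theta_p)$.

We first check admissibility. Let $X_p'$ contain the $s$ largest entries of $X_p$, and let $X_p''$ contain the rest. Since $\sqrt j\,t_j$ is nondecreasing, Proposition 1 gives
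$$\|X_p'\|_2^2\lesssim\sum_{j\le s}t_j\le2\Lambda_s .$$
Put $s_1=\max(s,\sqrt N)$ and $q=12+\log(s_1/s)\asymp L_s$. For $j\ge s$ we have $t_j\le t_s\min\{1,(s_1/j)^{1/5}\}$. Since $q\ge12$, this gives $\sum_{j>s}t_j^{q/2}\le6s_1t_s^{q/2}$. Hence
$$s^{1-2/q}\|X_p''\|_q^2\lesssim\Lambda_s\,(6s_1/s)^{2/q}\lesssim\Lambda_s .$$
So every row is admissible with $\Lambda=C\Lambda_s$.

Fix $\delta\in(0,1)$. If the constant in (4) is large in terms of $\delta$, then $m\ge C\delta^{-4}q\Lambda\log(6m)$. Here we use that $\log(q\Lambda)\lesssim\log N$ and that $m/\log(6m)$ is increasing.

Let $V(\mathbf x)=m^{-1}\sum_p|\langle X_p,\mathbf x\rangle|^2$, and let $\tilde V$ be an independent copy built from rows $\tilde X_p$. For an $s$-sparse unit vector, admissibility gives $|\langle\tilde X_p,\mathbf x\rangle|^2\le4\Lambda$. By Chebyshev's inequality, $|\tilde V(\mathbf x)-1|\le\delta/2$ with probability at least $1/2$.

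If in addition $|V(\mathbf x)-1|>\delta$, then at this $\mathbf x$ we have $|V-\tilde V|>\delta/2$ and $V+\tilde V\le|V-\tilde V|+3$. These inequalities imply
$$|V-\tilde V|>\frac\delta{24}(V+\tilde V)+\frac\delta8. \tag{18}$$
Thus the probability that $\delta_s(\sqrt{4\pi^3/m}\,\mathbf{PA})>\delta$ is at most twice the probability that (18) holds for some $s$-sparse unit vector.

Exchange each pair $X_p,\tilde X_p$ independently with probability $1/2$. This preserves the joint law and the sum $V+\tilde V$, and it inserts random signs into $V-\tilde V$. Condition on the rows, and apply Lemma 4 to both families with $\alpha=\delta/144$ and $y=c\delta^2m/\Lambda$. The probability that (18) holds for some $\mathbf x$ is then at most $8e^{-y}$. Hence
$$\mathbb P\Big(\delta_s\big(\sqrt{4\pi^3/m}\,\mathbf{PA}\big)>\delta\Big)\le16e^{-y}\le e^{-c\delta^2m/\Lambda_s}.$$

Finally, take $\delta=1/2$ and replace $s$ by $\min(2s,N)$. This changes (4) and the exponent in the failure probability only by constant factors. Theorem 1 now gives (5). ∎

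## References

[1] A. Bangun, A. Behboodi, and R. Mathar, "Sensing matrix design and sparse recovery on the sphere and the rotation group," *IEEE Trans. Signal Process.*, vol. 68, 2020. arXiv:1904.11596.

[2] A. Bangun, A. Behboodi, and R. Mathar, "Sparse recovery in Wigner-D basis expansion," arXiv:1609.01104, 2016.

[3] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[4] H. Rauhut and R. Ward, "Sparse recovery for spherical harmonic expansions," in *Proc. SampTA*, 2011. arXiv:1102.4097.

[5] N. Burq, S. Dyatlov, R. Ward, and M. Zworski, "Weighted eigenfunction estimates with applications to compressed sensing," *SIAM J. Math. Anal.*, vol. 44, 2012.

[6] M. A. Valdez, A. J. Yuffa, and M. B. Wakin, "Compressive sensing with Wigner D-functions on subsets of the sphere," arXiv:2206.03572, 2022.

[7] M. A. Valdez, A. J. Yuffa, and M. B. Wakin, "On grid compressive sampling for spherical field measurements in acoustics," arXiv:2206.11311, 2022.

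[8] J. Bourgain, "An improved estimate in the restricted isometry problem," in *Geometric Aspects of Functional Analysis*. Springer, 2014.

[9] I. Haviv and O. Regev, "The restricted isometry property of subsampled Fourier matrices," in *Proc. SODA*, 2016.

[10] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," arXiv:2005.06994, 2020.

[11] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," arXiv:2609.22568, 2026.

[12] O. Guédon, S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann, "Majorizing measures and proportional subsets of bounded orthonormal systems," arXiv:0801.3556, 2008.

[13] U. Haagerup and H. Schlichtkrull, "Inequalities for Jacobi polynomials," *Ramanujan J.*, vol. 33, 2014.

[14] I. Krasikov, "An upper bound on Jacobi polynomials," arXiv:math/0610111, 2006.

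[15] Q.-F. Bai and Y.-T. Li, "The Erdélyi–Magnus–Nevai and Krasikov conjectures for Jacobi polynomials," arXiv:2608.30304, 2026.

[16] V. Casarino, P. Ciatti, and A. Martini, "Uniform pointwise estimates for ultraspherical polynomials," arXiv:2009.02323, 2020.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[18] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

[19] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[20] A. R. Edmonds, *Angular Momentum in Quantum Mechanics*. Princeton University Press, 1957.
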